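# A Short Proof of Resilient Fixed-Time Cooperative Output Regulation over Directed Graphs under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Liu, Zhang and Feng proposed an observer-based fixed-time output regulator for controllable linear agents, assuming solvable regulator equations, a directed spanning tree, and denial-of-service attacks of bounded average duration. This paper gives a short proof of their results. Their observer theorem follows from one scalar inequality, integrated once, under a weaker gain condition and with a smaller settling-time bound. Their regulation theorem then holds whenever the local integrator loops, designed with Hurwitz gains and exponents close to one, are fixed-time stable. The original paper takes this last property, and a formula for its settling time, from a quoted lemma. Two counterexamples show that the lemma and the regulation theorem are false as printed. A corrected lemma is proved under an additional Hurwitz condition, which is automatic for integrator chains of length at most three and can be met for every length.

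**Index Terms:** Cooperative output regulation, fixed-time stability, directed graphs, denial-of-service attacks.

## I. Introduction

In cooperative output regulation (COR), the members of a multi-agent system (MAS) must track or reject a signal that only some of them can measure. The standard solution equips each agent with a distributed observer of that signal [2]. Denial-of-service (DoS) attacks interrupt the communication on which the observer depends, and are commonly modeled through a bound on their cumulative duration [3].

Fixed-time stability [4] requires exact convergence by a deadline that is the same for all initial states. As reviewed in [1], earlier fixed-time designs under DoS attacks relied on undirected or detail-balanced graphs. Cao, Liu, Zhang and Feng [1] treated every directed graph with a spanning tree rooted at the exosystem. Their proof is the only one known to the present author.

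Most of that proof concerns the observer. Three powers of a Lyapunov function are estimated separately, and the convergence is divided into a large-error phase and a small-error phase. Each phase requires two recursions over the attack intervals and the study of an auxiliary function. The contributions of this paper are as follows.

(i) The observer theorem [1, Theorem 1] is proved in full without phases or recursions. The Lyapunov function and its derivative are compared with a single function of the error norm. This gives one differential inequality that holds both during and between attacks, and separation of variables finishes the proof. One gain condition replaces three, and the settling-time bound decreases.

(ii) The regulation theorem [1, Theorem 2] is proved whenever the conclusion of the integrator lemma it quotes from [5] holds for the chosen gains, with exponents close to one. The proof includes closed-loop Lyapunov stability and the absence of finite escape, which [1] does not discuss. Some such qualification is unavoidable, because the quoted lemma is false (Appendix C). A corrected version is therefore proved here from first principles.

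Several ingredients come from earlier work. The observer, the controller, the Lyapunov function, the use of Young's inequality and the growth estimate during attacks are from [1]. Bounding a settling time by the integral of a reciprocal decay rate is classical [6], [7], and Lyapunov inequalities with sign-changing coefficients appear in [8], [9]. The corrected lemma builds on the perturbation of Hurwitz feedback in [10] and on homogeneity at zero and infinity [11]. Other settling-time estimates for integrator chains are given in [12]. To the author's recollection, the estimate of [5] is also questioned there, so no priority is claimed for noticing that it fails.

## II. Preliminaries and Problem Statement

### A. Algebraic Graph Theory

The graph $\mathcal G$ has nodes $0,1,\dots,N$, and node $0$ represents the exosystem. The weight $a_{ij}$ is positive if node $i$ receives information from node $j\ne i$, and is zero otherwise. The matrix $\mathcal H\in\mathbb R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\neq i$.

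### B. DoS Attacks

An attack disables all edges on a time interval. Put $\vartheta(t)=0$ during attacks and $\vartheta(t)=1$ otherwise. The time spent under attack since the initial time $t_0$ is
$$|\Pi_D(t_0,t)|=\int_{t_0}^t(1-\vartheta(s))\,ds .$$

### C. Notations and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean norm or its induced matrix norm. Write $\|x\|_r=(\sum_l|x_l|^r)^{1/r}$, and let $\operatorname{sig}^c(x)$ have entries $\operatorname{sign}(x_l)|x_l|^c$. For $x\in\mathbb R^m$ and $0<r\le s$,
$$\|x\|_s\le\|x\|_r\le m^{1/r-1/s}\|x\|_s. \tag{1}$$

All vector fields below are continuous in the state. Solutions are absolutely continuous, differential relations hold almost everywhere, and uniqueness is never assumed.

**Definition 1.** A system is *fixed-time stable with bound $T$* if its origin is Lyapunov stable and every solution exists on $[t_0,\infty)$ and vanishes for $t\ge t_0+T$.

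### D. Problem Statement

The agents $i=1,\dots,N$ and the exosystem obey
$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+F_iv,\qquad \dot v=Sv, \tag{2}$$
where $v\in\mathbb R^q$, each pair $(A_i,B_i)$ is controllable, and each $B_i$ has full column rank.

**Resilient Fixed-Time COR Problem.** Find a distributed controller with two properties. The closed loop is fixed-time stable when $v\equiv0$. For arbitrary $v(t_0)$, all $e_i$ vanish after a time independent of the initial states.

The assumptions are those of [1].

**Assumption 1.** There are $\nu_d>0$ and $p_d>1$ such that $|\Pi_D(t_0,t)|\le\nu_d+(t-t_0)/p_d$ for all $t\ge t_0$.

**Assumption 2.** Every node of $\mathcal G$ is reachable from node $0$.

**Assumption 3.** For each $i$ there are $\Pi_i,\Gamma_i$ with $A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS$ and $C_i\Pi_i+F_i=0$.

The following classical fact about M-matrices supplies the weights in which the gain condition is expressed.

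**Lemma 1** ([13, Ch. 6]). Under Assumption 2, $\mathcal H$ is nonsingular, and some $K=\operatorname{diag}\{k_1,\dots,k_N\}>0$ satisfies $\mathcal H^TK+K\mathcal H\ge2I_N$.

Fix any such $K$, and put $k_M=\max_ik_i$ and $\sigma=\|K\otimes S\|$.

## III. Main Results

### A. Distributed Resilient Fixed-Time Observer

With $\eta_0=v$ and $\varsigma_i=\sum_{j=0}^Na_{ij}(\eta_i-\eta_j)$, the observer of [1] is
$$\dot\eta_i=S\eta_i-\vartheta\Phi_i,\qquad \Phi_i=\mu_1\varsigma_i+\mu_2\operatorname{sig}^\alpha(\varsigma_i)+\mu_3\operatorname{sig}^\beta(\varsigma_i). \tag{3}$$
Let $\tilde\eta_i=\eta_i-v$. The stacked vectors satisfy $\varsigma=(\mathcal H\otimes I_q)\tilde\eta$ and
$$\dot\varsigma=(I_N\otimes S)\varsigma-\vartheta(\mathcal H\otimes I_q)\Phi. \tag{4}$$
Three constants of [1] are needed, and they keep their original names:
$$
\begin{aligned}
c_1&=\tfrac12\min\{\mu_1^2-\sigma^2,\ \mu_2^2,\ \mu_3^2(Nq)^{1-\beta}\},\\
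c_2&=k_M\max\Big\{\tfrac{\mu_1}{2},\ \tfrac{\mu_2}{1+\alpha}(Nq)^{\frac{1-\alpha}2},\ \tfrac{\mu_3}{1+\beta}\Big\},\\
c_5&=(1+\beta)\|S\|\max\{q^{\frac{1-\alpha}2},\ q^{\frac{\beta-1}2}\}.
\end{aligned}
$$
In addition, define
$$\lambda=\frac{c_1}{c_2},\qquad J=\frac{1+\alpha}{1-\alpha}+\frac{\beta+1}{\beta-1}.$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\alpha<1<\beta$, $\mu_1>\sigma$ and $\mu_2,\mu_3>0$. If
$$\lambda(p_d-1)>c_5, \tag{5}$$
then the estimation error system is fixed-time stable, and $\tilde\eta(t)=0$ for all
$$t\ge t_*:=t_0+\frac{p_d\big(J+(\lambda+c_5)\nu_d\big)}{\lambda(p_d-1)-c_5}. \tag{6}$$

*Proof:* See Appendix B.

The statement in [1] involves two more positive constants $c_3,c_4$, whose values do not matter here, together with
$$\tilde c_1=\tfrac{\lambda(\beta-1)}{5(\beta+1)},\quad \tilde c_2=\tfrac{c_5(\beta-1)}{\beta+1},\quad \hat c_1=\tfrac{c_1(1-\alpha)}{5c_4(1+\alpha)},\quad \hat c_2=\tfrac{c_5(1-\alpha)}{1+\alpha}.$$
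Its settling-time bound $t_o$, which is defined only when $S\neq0$, is determined by
$$\bar t_o=t_0+\frac{p_d\big(\ln(1+\frac{c_3}{c_2})+(\tilde c_1+\tilde c_2)\nu_d\big)}{\tilde c_1(p_d-1)-\tilde c_2},\qquad
e^{\hat c_2(\frac{t_o-\bar t_o}{p_d}+\nu_d)}=\frac{\hat c_1(p_d-1)}{\hat c_2}. \tag{7}$$
Its gain conditions are

- (C1) $\lambda(p_d-1)>5c_5$;
- (C2) $\hat c_2e^{\hat c_2\nu_d}<\hat c_1(p_d-1)$;
- (C3) $e^{\hat c_2(\frac{t_o-\bar t_o}{p_d}+\nu_d)}+\hat c_1\nu_d\le\hat c_1(p_d-1)\frac{t_o-\bar t_o}{p_d}$.

**Corollary 1** ([1, Theorem 1]). Let Assumptions 1 and 2 hold, with $0<\alpha<1<1/\alpha<\beta$, $\mu_1>\sigma$ and $\mu_2,\mu_3>0$. Under (C1)–(C3), condition (5) holds and $t_*<t_o$. In particular, $\tilde\eta(t)=0$ for all $t\ge t_o$.

*Proof:* Condition (C1) implies (5). The term of (6) containing $\nu_d$ increases when $\lambda$ is replaced by $\lambda/5$, and it then equals the corresponding term of $\bar t_o$. Hence it is less than $\bar t_o-t_0$.

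Since $\beta>1/\alpha$, one has $J<2\frac{1+\alpha}{1-\alpha}$. By (C1), the term of (6) containing $J$ is thus less than $p_dJ/(4c_5)<p_d/\hat c_2$. Finally, substituting (7) into (C3) gives $p_d/\hat c_2\le t_o-\bar t_o$. ∎

**Remark 1.** The small-error phase in [1] applies the duration bound on $[\bar t_o,t]$, whereas Assumption 1 provides it only on intervals that begin at $t_0$. The present proof uses it once, on $[t_0,t_*]$.

### B. Distributed Resilient Fixed-Time Controller

The local feedback is built from closed integrator chains. For a chain of length $n$, choose gains $\psi_k,\bar\psi_k$ and numbers $\gamma<1<\bar\gamma$ close to one. Put
$$l_k=n+1-k,\quad \delta=\tfrac1\gamma-1,\quad\bar\delta=1-\tfrac1{\bar\gamma},\quad \gamma_k=\tfrac1{1+l_k\delta},\quad\bar\gamma_k=\tfrac1{1-l_k\bar\delta}.$$
These are the exponents that [1] defines recursively. The chain is
$$\dot\rho=G(\rho):=(\rho_2,\dots,\rho_n,\omega(\rho))^T,\qquad
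\omega(\rho)=-\sum_{k=1}^n\big(\psi_k\operatorname{sig}^{\gamma_k}(\rho_k)+\bar\psi_k\operatorname{sig}^{\bar\gamma_k}(\rho_k)\big). \tag{8}$$
Let $\Psi(a,b)$ be the companion matrix with ones on the superdiagonal and last-row entries $-(\psi_ka^{l_k}+\bar\psi_kb^{l_k})$. The design in [1] requires $\Psi(1,0)$ and $\Psi(0,1)$ to be Hurwitz. We also consider the stronger condition
$$\Psi(a,b)\text{ is Hurwitz for all }a,b\ge0\text{ with }\max\{a,b\}=1. \tag{M}$$

Apply Lemma 2 in Appendix A to $(A_i,B_i)$ to obtain $q_{ir}$, $R_{ir}$, $X_i$, $U_i$ and $T_i$. Set $\tilde x_i=x_i-\Pi_i\eta_i$, and split $T_i\tilde x_i$ into blocks $\rho_{ir}\in\mathbb R^{q_{ir}}$. The control law of [1] is
$$u_i=X_i^{-1}(\omega_i-U_i\tilde x_i)+\Gamma_i\eta_i, \tag{9}$$
where the $r$th entry of $\omega_i$ is a feedback of the form (8) evaluated at $\rho_{ir}$. Denote the corresponding chain by $\dot\rho=G_{ir}(\rho)$.

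**Theorem 2.** Let Assumptions 1–3 hold, and let the observer satisfy the hypotheses of Theorem 1. For each chain, let $\Psi(1,0)$ and $\Psi(0,1)$ be Hurwitz, and let $\gamma,\bar\gamma$ lie in the range given by Lemma 3 in Appendix A.

(i) The controller (3), (9) solves the resilient fixed-time COR problem if and only if all chains $\dot\rho=G_{ir}(\rho)$ are fixed-time stable. If $t_c$ is a common bound for these chains, then
$$e_i(t)=0\qquad\text{for all }t\ge t_*+t_c.$$
Under the hypotheses of Corollary 1, this holds in particular for all $t\ge t_o+t_c$.

(ii) If the gains of each chain satisfy (M), then the problem is solved, and $t_c$ may be taken as the largest of the bounds (12).

*Proof:* By (2), (3), (9) and Assumption 3,
$$\dot{\tilde x}_i=A_i\tilde x_i+B_iX_i^{-1}(\omega_i-U_i\tilde x_i)+\vartheta\Pi_i\Phi_i-E_i\tilde\eta_i,\qquad e_i=C_i\tilde x_i+C_i\Pi_i\tilde\eta_i.$$
In the coordinates of Lemma 2, the first equation becomes
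$$\dot\rho_{ir}=G_{ir}(\rho_{ir})+d_{ir}, \tag{10}$$
where $d_{ir}$ is the $r$th block of $T_i(\vartheta\Pi_i\Phi_i-E_i\tilde\eta_i)$. By Theorem 1, $d_{ir}$ is bounded, vanishes for $t\ge t_*$, and is uniformly small when $\tilde\eta(t_0)$ is small. Lemma 3(i) then shows that all solutions exist on $[t_0,\infty)$ and that the origin of the $(\tilde x,\tilde\eta)$-system is Lyapunov stable.

Suppose that the chains are fixed-time stable with bound $t_c$. Since (10) is unperturbed after $t_*$, the vectors $\tilde x_i$, $\tilde\eta_i$ and $e_i$ vanish for $t\ge t_*+t_c$. When $v\equiv0$, the state $(x,\eta)$ is an invertible linear function of $(\tilde x,\tilde\eta)$, so the closed loop is fixed-time stable.

Conversely, if $v\equiv0$ and $\eta(t_0)=0$, then $\eta\equiv0$ and the closed loop consists of the unperturbed chains. These must therefore be fixed-time stable. This proves (i), and (ii) follows from Lemma 3(ii). ∎

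**Remark 2.** Lemma 3 of [1] asserts that a chain with $\Psi(1,0)$ and $\Psi(0,1)$ Hurwitz and exponents close to one is always fixed-time stable, with bound
$$\frac{\lambda_{\max}(P)^{1+\delta}}{\delta\,\lambda_{\min}(Q)}+\frac{\lambda_{\max}(\bar P)^{1+\bar\delta}}{\bar\delta\,\lambda_{\min}(\bar Q)}. \tag{11}$$
Here $Q,\bar Q>0$ are arbitrary, $P\Psi(1,0)+\Psi(1,0)^TP=-Q$, and $\bar P\Psi(0,1)+\Psi(0,1)^T\bar P=-\bar Q$. Wherever that assertion is true, Theorem 2(i) gives exactly the conclusion of [1, Theorem 2]. Appendix C shows that both the stability claim and the bound can fail. For a fixed-time stable chain, (11) does become valid once $Q$ and $\bar Q$ are multiplied by a sufficiently large scalar, since it then tends to infinity.

**Remark 3.** For $n\le3$, condition (M) adds nothing to the requirements of [1]. The coefficients of the characteristic polynomial are positive, and for $n=3$ the remaining Hurwitz inequality is
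$$(\psi_3a+\bar\psi_3b)(\psi_2a^2+\bar\psi_2b^2)\ge\psi_3\psi_2a^3+\bar\psi_3\bar\psi_2b^3>\psi_1a^3+\bar\psi_1b^3.$$
For any $n$, (M) is met by $\psi_k=\bar\psi_k=5^{-l_k^2}$. The coefficient $p_l$ of $s^{n-l}$ then lies in $[5^{-l^2},2\cdot5^{-l^2}]$, so $p_l^2>4p_{l-1}p_{l+1}$ for $0<l<n$. A polynomial with positive coefficients satisfying these inequalities has only real roots [14], and they are necessarily negative.

## IV. A Numerical Example

The five-pendulum example of [1] has $\alpha=0.7$, $\beta=1.45$, $\nu_d=0.2$, $p_d=4.9$ and $t_0=0$. The reported constants are $c_1=21.4662$, $c_2=10.3531$ and $c_5=0.5727$. For attacks satisfying Assumption 1 with these parameters, (6) gives $t_*\approx7.6$ s, compared with $t_o\approx79.6$ s.

The gains of that example are $\psi=(2,4.5,4.5,1.8)$ and $\bar\psi=(1,4,5,4)$. A quartic $s^4+p_1s^3+p_2s^2+p_3s+p_4$ with positive coefficients is Hurwitz exactly when
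$$\Delta:=p_1p_2p_3-p_3^2-p_1^2p_4>0.$$
For $\Psi(a,b)$ one finds
$$\Delta=9.72a^6+52.2a^5b+8.5a^4b^2+86.4a^3b^3+68.76a^2b^4+21.6ab^5+48b^6,$$
so (M) holds. Theorem 2(ii) thus covers these gains for exponents sufficiently close to one. Whether the values $\gamma=0.6$ and $\bar\gamma=1.2$ simulated in [1] are close enough is not decided here.

## V. Conclusions

The observer theorem of [1] follows from a single separable differential inequality, with a weaker gain condition and a smaller bound. For Hurwitz gains and exponents close to one, output regulation then reduces exactly to fixed-time stability of the local chains, which condition (M) guarantees. Determining the full range of admissible exponents is left for future work.

## Appendix A: Several Technical Lemmas

The first lemma is the controller canonical form, which is needed to write down (9).

**Lemma 2** ([15]). Let $(A,B)$ be controllable, with $B\in\mathbb R^{n\times m}$ of rank $m$. There are positive integers $q_1,\dots,q_m$ with sum $n$, and row vectors $R_1,\dots,R_m$, such that:

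- $R_rA^{k-1}B=0$ for $1\le k<q_r$;
- the matrix $X$ with rows $R_rA^{q_r-1}B$ is nonsingular;
- the matrix $T$ whose $r$th block has rows $R_r,R_rA,\dots,R_rA^{q_r-1}$ is nonsingular.

We write $U$ for the matrix with rows $R_rA^{q_r}$.

The second lemma replaces the result that [1] quotes without proof.

**Lemma 3.** Let $\Psi(1,0)$ and $\Psi(0,1)$ be Hurwitz. There is $\epsilon>0$ such that the following statements hold for all $\gamma\in(1-\epsilon,1)$ and $\bar\gamma\in(1,1+\epsilon)$.

(i) If $d$ is measurable and bounded, every solution of $\dot\rho=G(\rho)+d(t)$ is bounded. Moreover, $\sup_t\|\rho(t)\|\to0$ as $\|\rho(t_0)\|+\sup_t\|d(t)\|\to0$.

(ii) Under (M), the chain (8) is fixed-time stable with bound
$$\tau\Big(\frac1{1-2^{-\delta}}+\frac1{2^{\bar\delta}-1}\Big), \tag{12}$$
where $\tau>0$ is any number such that $\|e^{\Psi(a,b)\tau}\|_\infty\le1/8$ for all $(a,b)$ in (M).

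*Proof:* The idea is that at each scale the rescaled chain is close to one of the linear systems $\Psi(a,b)$.

Let $\Lambda=\{(a,b)\in[0,1]^2:\max\{a,b\}=1\}$. Choose a compact set $\Lambda'\subseteq\Lambda$ on which $\Psi$ is Hurwitz and which contains relative neighborhoods of $(1,0)$ and $(0,1)$. Under (M), take $\Lambda'=\Lambda$. By compactness, there are $M\ge1$ and $\tau>0$ such that, on $\Lambda'$,
$$\|e^{\Psi(a,b)s}\|_\infty\le M\quad(s\ge0),\qquad\|e^{\Psi(a,b)\tau}\|_\infty\le\tfrac18.$$
Put $\xi=1/(16M\tau)$.

For $j\in\mathbb Z$, define
$$L_j=\max\{2^{-j\delta},2^{j\bar\delta}\}\ge1,\qquad(a,b)=(2^{-j\delta},2^{j\bar\delta})/L_j\in\Lambda,\qquad r_k=2^jL_j^{-l_k},$$
and let $\mathcal B_j$ be the box $\{\rho:|\rho_k|\le r_k\text{ for all }k\}$. Call $j$ *good* if $(a,b)\in\Lambda'$. Every $j$ with $|j|$ large is good, and under (M) every $j$ is good. Note that
$$r_k=2^{j/\gamma_k}a^{l_k}=2^{j/\bar\gamma_k}b^{l_k},$$
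where $a=1$ for $j\le0$ and $b=1$ for $j\ge0$. Take $\epsilon$ so small that $n\delta\le1$ and $n\bar\delta<1$. Then the boxes shrink to $\{0\}$ as $j\to-\infty$, exhaust $\mathbb R^n$ as $j\to\infty$, and satisfy $\frac14\mathcal B_j\subseteq\mathcal B_{j-1}\subseteq\mathcal B_j$.

In the variables $y_k=\rho_k/r_k$ and $s=L_jt$, the chain reads $y_k'=y_{k+1}$ for $k<n$ and
$$y_n'=-\sum_{k=1}^n\big(\psi_k\operatorname{sig}^{\gamma_k}(a^{l_k}y_k)+\bar\psi_k\operatorname{sig}^{\bar\gamma_k}(b^{l_k}y_k)\big).$$
As $c\to1$, $\operatorname{sig}^c$ tends to the identity uniformly on bounded sets. Hence, for $\epsilon$ small enough and all $j$, this field differs from $\Psi(a,b)y$ by at most $\xi$ on $\{\|y\|_\infty\le2M\}$. A disturbance with $\|d\|_\infty\le\xi r_1$ adds at most another $\xi$, because $L_jr_k\ge r_1$.

Let $j$ be good and $\|y(0)\|_\infty\le1$. As long as $s\le\tau$ and $\|y\|_\infty\le2M$, variation of constants gives
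$$\|y(s)-e^{\Psi(a,b)s}y(0)\|_\infty\le2M\tau\xi=\tfrac18.$$
Thus $\|y\|_\infty$ does not reach $2M$ on $[0,\tau]$, and $\|y(\tau)\|_\infty\le1/4$. In other words, a solution starting in $\mathcal B_j$ lies in $\mathcal B_{j-1}$ after time $\tau/L_j$. Repeating the step with the same $j$ shows that it stays in $2M\mathcal B_j$ forever.

The two claims of (i) follow by letting $j\to\infty$ and $j\to-\infty$, respectively. Under (M) and with $d=0$, every solution visits each box $\mathcal B_j$ within time $\sum_{j'\in\mathbb Z}\tau/L_{j'}$, which equals (12). From then on it lies in $\bigcap_j2M\mathcal B_j=\{0\}$. ∎

## Appendix B: Proof of Theorem 1

Let $\varsigma_{il}$ be the entries of $\varsigma_i$, and take the Lyapunov function of [1],
$$V=\sum_{i=1}^Nk_i\sum_{l=1}^q\Big(\frac{\mu_1}2|\varsigma_{il}|^2+\frac{\mu_2}{1+\alpha}|\varsigma_{il}|^{1+\alpha}+\frac{\mu_3}{1+\beta}|\varsigma_{il}|^{1+\beta}\Big).$$
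It is positive definite, radially unbounded and continuously differentiable, with gradient $(K\otimes I_q)\Phi$. Put
$$z=\|\varsigma\|,\qquad g=z+z^\alpha+z^\beta.$$
By (1) and the Cauchy–Schwarz inequality,
$$V\le c_2zg,\qquad z\|\Phi\|\ge\varsigma^T\Phi\ge z\big(\mu_1z+\mu_2z^\alpha+\mu_3(Nq)^{\frac{1-\beta}2}z^\beta\big). \tag{13}$$

*Case I: $\vartheta=1$.* Equation (4) and Lemma 1 give
$$\dot V\le\sigma z\|\Phi\|-\|\Phi\|^2\le-\tfrac12\big(\|\Phi\|^2-\sigma^2z^2\big)\le-c_1g^2. \tag{14}$$
The last step uses (13) and the inequality $(\mu_1z+h)^2-\sigma^2z^2\ge(\sqrt{\mu_1^2-\sigma^2}\,z+h)^2$ for $h\ge0$.

*Case II: $\vartheta=0$.* For $x\in\mathbb R^q$ and $c>0$, (1) gives
$$\|\operatorname{sig}^c(x)\|\,\|x\|=\|x\|_{2c}^c\|x\|_2\le q^{|c-1|/2}\|x\|_{1+c}^{1+c}.$$
Applying this with $c=1,\alpha,\beta$ yields
$$\dot V=\sum_ik_i\Phi_i^TS\varsigma_i\le\frac{c_5}{1+\beta}\sum_ik_i\varsigma_i^T\Phi_i\le c_5V. \tag{15}$$

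In both cases $\dot V\le c_5V$. Hence solutions exist on $[t_0,\infty)$, and $V$ remains zero once it reaches zero.

Now let $W=V/c_2$ and
$$f(w)=\max\{w^{\frac{2\alpha}{1+\alpha}},\,w^{\frac{2\beta}{1+\beta}}\},\qquad\text{so that}\quad f(w)\ge w\quad\text{and}\quad\int_0^\infty\frac{dw}{f(w)}=J.$$
For $c\in\{\alpha,\beta\}$ one has $z\le g^{1/c}$, so (13) gives $W\le g^{1+1/c}$. This says that $f(W)\le g^2$. Therefore (14) and (15) combine into
$$\dot W\le\big(-\lambda+(\lambda+c_5)(1-\vartheta)\big)f(W). \tag{16}$$

Suppose that $W(t_*)>0$. Then $W>0$ throughout $[t_0,t_*]$. Dividing (16) by $f(W)$, integrating, and using Assumption 1 and (6), we obtain
$$-J<\int_{W(t_0)}^{W(t_*)}\frac{dw}{f(w)}\le-\lambda(t_*-t_0)+(\lambda+c_5)\Big(\nu_d+\frac{t_*-t_0}{p_d}\Big)=-J,$$
a contradiction. Thus $V(t)=0$ for $t\ge t_*$, and $V(t)\le e^{c_5(t_*-t_0)}V(t_0)$ for all $t\ge t_0$, which gives Lyapunov stability. Since $\mathcal H$ is nonsingular, both conclusions pass from $\varsigma$ to $\tilde\eta$. ∎

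## Appendix C: Counterexamples to the Printed Statement

This appendix is not used in the proofs above. It shows why [1, Theorem 2] needs correction. In both examples, take any graph, exosystem and observer satisfying the hypotheses of Corollary 1, for instance those in [1]. Let $E_i=0$, $F_i=0$, $\Pi_i=0$ and $\Gamma_i=0$.

*1) The bound (11).* Multiplying $Q$ and $\bar Q$ by $s>0$ multiplies the two terms of (11) by $s^\delta$ and $s^{\bar\delta}$. If the bound held for all $Q,\bar Q>0$, letting $s\to0$ would give $e_i(t)=0$ for every $t>t_o$.

Take $\dot x_i=u_i$, $e_i=x_i$, $x_i(t_0)=1$ and $\psi_1=\bar\psi_1=\psi>0$. Then $|\dot x_i|\le2\psi$, so $e_i(t)>0$ for $t<t_0+1/(2\psi)$. For small $\psi$, this interval extends beyond $t_o$.

*2) Fixed-time stability.* Let each agent be a chain of four integrators, with $\psi=(25,5,11,1)$ and $\bar\psi=(1,3,3,3)$. The quantity $\Delta$ of Section IV equals $5$ for $\Psi(1,0)$ and $9$ for $\Psi(0,1)$, so both matrices are Hurwitz. However, $A:=\Psi(1,1)$ has characteristic polynomial
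$$s^4+4s^3+14s^2+8s+26,$$
which has $\Delta=-32$ and no imaginary root. Thus $A$ is hyperbolic, with a nonzero unstable subspace $\mathcal E_u$. Let $P_s$ and $P_u$ be its stable and unstable projections, and take $t_0=0$.

Write $G(\rho)=A\rho+h(\rho)$. As $\gamma,\bar\gamma\to1$, $h$ tends to zero uniformly on the closed unit ball. A solution that starts in $\mathcal E_u$ and stays in this ball for all $t\ge0$ satisfies
$$\rho(t)=\int_0^te^{A(t-s)}P_sh(\rho(s))\,ds-\int_t^\infty e^{A(t-s)}P_uh(\rho(s))\,ds.$$
For all $\gamma,\bar\gamma$ close enough to one, every such solution therefore has $\sup_t\|\rho(t)\|\le1/2$.

Suppose that the chain is nevertheless fixed-time stable with bound $T$. Approximate $G$ uniformly on the unit ball by globally Lipschitz fields that vanish at the origin. For each approximation, $\max_{[0,T]}\|\rho\|$ depends continuously on $\rho(0)\in\mathcal E_u$. It is zero at the origin and at least one at a unit vector, so it equals one for some $\rho(0)\in\mathcal E_u$.

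By the Arzelà–Ascoli theorem, the chain itself then has a solution with $\rho(0)\in\mathcal E_u$ and $\max_{[0,T]}\|\rho\|=1$. This solution vanishes for $t\ge T$, so it stays in the unit ball, which contradicts the bound $1/2$. Hence, for these gains and all exponents close enough to one, the controller does not solve the resilient fixed-time COR problem.

## References

[1] W. Cao, L. Liu, D. Zhang, and G. Feng, "Distributed resilient fixed-time control for cooperative output regulation of MASs over directed graphs under DoS attacks," arXiv:2604.13394, 2026.

[2] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

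[5] M. Basin, Y. Shtessel, and F. Aldukali, "Continuous finite- and fixed-time high-order regulators," *J. Franklin Inst.*, vol. 353, 2016.

[6] E. Moulay and W. Perruquetti, "Finite time stability and stabilization of a class of continuous systems," *J. Math. Anal. Appl.*, vol. 323, 2006.

[7] W. Lu, X. Liu, and T. Chen, "A note on finite-time and fixed-time stability," arXiv:1507.07160, 2015.

[8] B. Zhou, "Stability analysis of nonlinear time-varying systems by Lyapunov functions with indefinite derivatives," arXiv:1512.02302, 2015.

[9] W. Zhang and L. Yao, "Improved finite-time stability and instability theorems for stochastic nonlinear systems," arXiv:2207.11642, 2022.

[10] S. P. Bhat and D. S. Bernstein, "Geometric homogeneity with applications to finite-time stability," *Math. Control Signals Syst.*, vol. 17, 2005.

[11] V. Andrieu, L. Praly, and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

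[12] K. Zimenko, A. Polyakov, D. Efimov, and W. Perruquetti, "On simple scheme of finite/fixed-time control design," *Int. J. Control*, vol. 93, 2020.

[13] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. Philadelphia: SIAM, 1994.

[14] D. C. Kurtz, "A sufficient condition for all the roots of a polynomial to be real," *Amer. Math. Monthly*, vol. 99, 1992.

[15] D. G. Luenberger, "Canonical forms for linear multivariable systems," *IEEE Trans. Autom. Control*, vol. 12, 1967.
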